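# A NEWTON METHOD OF INCREASING RANK FOR APPROXIMATELY INTERSECTING COMPLEX PROJECTIVE VARIETIES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Newton method of high order, with complex step lengths, whose $\{2\}$-inverses gain rank one unit at a time. It applies to any number of bounded holomorphic equations on a ball, and can be confined to one component of the solution set of further equations. We bound its number of steps and obtain deterministic algorithms for three problems over $\mathbb C$. For Gaussian rational data, their running times are polynomial in the input length, the degrees and $\log(1/\epsilon)$. The first finds a unit vector of residual at most $\epsilon$ for any number of forms in $n$ variables whose Jacobian has rank less than $n$ everywhere. The second finds a point within $\epsilon$ of each of several irreducible projective varieties, each specified by equations and a regular point, if their codimensions add up to at most the ambient dimension. The third finds a unit vector at which a graded matrix of forms is within $\epsilon$ of rank at most $r$, if the dimension count guarantees one. The rank bound in the first problem cannot be raised unless P = NP.

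*2020 Mathematics Subject Classification.* Primary 65H10, 65H20; Secondary 14Q20, 65Y20.

*Key words and phrases.* Newton method, outer inverse, rank-deficient systems, intersection of varieties, worst-case complexity.

## 1. Introduction

**Notation:** Vector norms are Euclidean, matrix norms are spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $J_{\mathbf f}$ for the Jacobian of $\mathbf f$, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $S(\mathbf x,r)$ for an open ball. A *form* is a homogeneous polynomial of positive degree. The mean of $\varphi(t)$ over the circle $|t|=s$ is $\langle\varphi\rangle_s$.

Consider a system of $m$ equations in $n$ variables,

$$\mathbf f(\mathbf x)=\mathbf 0. \tag{1}$$

Whatever the shape and rank of the Jacobian $J$, one can iterate

$$\mathbf x^{k+1}:=\mathbf x^k-T_{\mathbf x^k}\,\mathbf f(\mathbf x^k), \tag{2}$$

where $T$ is a $\{2\}$-*inverse* of $J$, that is, $TJT=T$. The choice $T=J^\dagger$ is due to Ben-Israel [3]. General $\{2\}$-inverses were studied by Nashed and Chen [15], Chen, Nashed and Qi [9], and Levin and Ben-Israel [14]. Their theorems are local, and the limit solves only $T\mathbf f=\mathbf 0$. To bring this equation closer to (1), Levin and Ben-Israel proposed raising the rank of $T$ during the computation. Zeng [21] proved local convergence to a solution of (1) near a *semiregular* zero, where the rank of $J$ equals the codimension of the solution set.

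We show that over $\mathbb C$ a controlled increase of rank leads to a global method with a worst-case polynomial bound. The method is confined to a component of $\mathbf g(\mathbf x)=\mathbf 0$, where $\mathbf g$ is a second, possibly empty, system that is regular at the initial point. Theorem 1 says that it stops in one of three ways. It makes $\|\mathbf f\|$ small, or it leaves a prescribed ball without more than doubling $\|\mathbf f\|$, or it approximates a point where

$$\operatorname{rank}\begin{pmatrix}J_{\mathbf g}&\mathbf 0\\ J_{\mathbf f}&\mathbf f\end{pmatrix}=n+1 . \tag{3}$$

Condition (3) means that the Jacobian is injective and the linearized equations are inconsistent. A singular Jacobian is never an obstacle.

This gives polynomial-time approximate versions of three classical existence theorems:

- Forms in $n$ variables have a common nontrivial zero if their Jacobian has rank less than $n$ everywhere, however many forms there are (Corollary 1).
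- Irreducible varieties in a projective space meet if their codimensions add up to at most its dimension (Corollary 2).
- A graded $k\times l$ matrix of forms in $n>(k-r)(l-r)$ variables has rank at most $r$ at some nonzero point, see [10] (Corollary 3).

The systems in question can have many more equations than variables. Passing to a subsystem can introduce false solutions, see Example 1.

The published worst-case bounds that we know for these problems are exponential in general. Renegar's bound [16] is exponential in $n$. The bound of Garg and Saxena [12], for deciding solvability, is exponential in the generic rank of the Jacobian. The diagonal homotopy of Sommese, Verschelde and Wampler [20] intersects two components by following a number of paths equal to the product of their degrees. For rank conditions see [11]. For $n-1$ forms in $n$ variables there are polynomial bounds on the average [2], [8], [13], and bounds polynomial in a condition number [7]; the worst case is mentioned as open in [1]. That problem is a special case of Corollary 1. Our concern here is with redundant equations and with varieties that need not be complete intersections.

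The vector field we follow is that of the global Newton methods of Branin [6] and Smale [19], taken in complex time. Steps of high order were used for one variable by Shub and Smale [18]. Our step count is modeled on the analysis of the walk on spheres by subharmonic functions, due to Binder and Braverman [5]. Lemma 2 is a Taylor domination estimate of the kind studied in [17], and Corollary 2 uses the classical reduction to the diagonal, as does [20].

The results have three limitations. They concern complex solutions. They give a small residual, or a small distance to each variety, which need not imply a small distance to an exact common point. Finally, the exponents are far too large for practical use, and we report no numerical experiments.

## 2. Convergence

Let $m,n\ge1$ and $0\le p\le n$, and let $\mathbf f:S(\mathbf 0,3)\to\mathbb C^m$ and $\mathbf g:S(\mathbf 0,3)\to\mathbb C^p$ be holomorphic on a ball of $\mathbb C^n$. Assume that

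$$\|\mathbf f\|\le1,\qquad \|\mathbf g\|\le 1,\qquad \mathbf g(\mathbf 0)=\mathbf 0,\qquad \Big|\det\Big(\frac{\partial g_i}{\partial x_j}(\mathbf 0)\Big)_{i,j\le p}\Big|\ge\nu, \tag{4}$$

where $0<\nu\le1$, and $\nu=1$ if $p=0$. Let $V$ be the path component of $\mathbf 0$ in the set $\{\mathbf x:\mathbf g(\mathbf x)=\mathbf 0,\ \operatorname{rank}J_{\mathbf g}(\mathbf x)=p\}$.

Given $0<\epsilon\le\frac12$, fix an integer

$$\beta\ge200\Big(n+\log\frac{m}{\epsilon\nu}\Big) \tag{5}$$

and put

$$\begin{gathered}
\tau=e^{-\beta},\qquad\lambda=4\beta^2,\qquad B=\beta^3,\qquad L=e^B,\qquad\mu=e^{-4B^2},\qquad\gamma=2^{-30}B^{-2},\\
K=50B^2,\qquad N=10BK,\qquad P=2^8NB/\gamma,\qquad \xi=2^{-N}\le L^{-6K}.
\end{gathered}$$

Here $\tau$ is the tolerance of the rank decisions, $N$ is the order of the steps, and $\xi$ is the rounding error allowed.

We add a variable $z$, write $\mathbf y=(\mathbf x,z)$, and define

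$$\mathbf F(\mathbf y):=e^{z/\lambda}\,\mathbf f(\mathbf x).$$

The method keeps $\mathbf F$ nearly constant, so $\|\mathbf f\|$ falls when $\operatorname{Re}z$ grows. It works in stages $k=0,\dots,n-p$. In stage $k$, distinct indices $i_1,\dots,i_k$ have been selected, and

$$\mathbf h:=(\mathbf g,\ F_{i_1},\dots,F_{i_k},\ x_{p+k+1},\dots,x_n)$$

consists of $n$ functions of $n+1$ variables. Define the vector field $\mathbf v$ and the *drift* $\mathbf D$ by

$$\det\begin{pmatrix}J_{\mathbf h}\\ \mathbf w^T\end{pmatrix}=\mathbf w^T\mathbf v\quad\text{for all }\mathbf w\in\mathbb C^{n+1},\qquad\mathbf D:=J_{\mathbf F}\,\mathbf v. \tag{6}$$

Then $J_{\mathbf h}\mathbf v=\mathbf 0$, and $\|\mathbf v\|$ is the product of the singular values of $J_{\mathbf h}$, by the Cauchy–Binet formula.

To see the relation with (2), take the submatrix of the Jacobian of $(\mathbf g,\mathbf f)$ formed by the rows of $\mathbf g,f_{i_1},\dots,f_{i_k}$ and the first $p+k$ columns. Where it is nonsingular, its inverse padded with zeros is a $\{2\}$-inverse $T$ of rank $p+k$. The $\mathbf x$-part of $\mathbf v$ is then $-(v_{n+1}/\lambda)\,T\binom{\mathbf 0}{\mathbf f}$. Thus a step along $\mathbf v$ is, to first order, a step (2) with a complex damping factor.

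For $0\le s\le2$ consider the convex sets

$$\Omega_s:=\{\mathbf y:\ \|\mathbf x\|<1+s,\ \ -2\beta^2-s<\operatorname{Re}z<\lambda\log(3/\epsilon)+s\}.$$

By (5), $\lambda\log(3/\epsilon)\le B/10$. On $\Omega_2$ both $\mathbf F$ and $\mathbf h$ are bounded by $6/\epsilon$. By Cauchy's estimate their Jacobians are bounded by $12/\epsilon$ on $\Omega_{3/2}$, so $\mathbf v$ and $\mathbf D$ are bounded there by $(12/\epsilon)^{n+1}$. Using Cauchy's estimate again, we have on $\Omega_1$, in every stage:

$$\mathbf F,\mathbf h,\mathbf v,\mathbf D\text{ and their first two derivatives have norm at most }e^{\beta^2/4}\le L, \tag{7}$$

$$\sigma_n(J_{\mathbf h})\ge\|\mathbf v\|/L. \tag{8}$$

The stage is fixed in Lemmas 1–4. Write the solution of $\mathbf Y'=\mathbf v(\mathbf Y)$, $\mathbf Y(0)=\mathbf y$, in complex time as $\sum_{j\ge0}\mathbf c_j(\mathbf y)t^j$. The $\mathbf c_j$ are holomorphic, with $\mathbf c_0(\mathbf y)=\mathbf y$ and $\mathbf c_1=\mathbf v$. Define the *step radius* $\rho=\rho(\mathbf y)>0$ by

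$$\sum_{j=1}^K\|\mathbf c_j(\mathbf y)\|^2\rho^{2j}=1, \tag{9}$$

with $\rho=\infty$ if all these coefficients vanish. Steps will be chosen by the merit function

$$\Psi:=\ell+\operatorname{Re}z+\frac{(u+2B)^2+\|\mathbf x\|^2+2(\operatorname{Re}z)^2}{16B^2}, \tag{10}$$

where

$$\ell:=\max\{\log\|\mathbf c_1\|,-2B\},\qquad u:=\max\{-\log\rho,-2B\}.$$

Formulas (9) and (10) express $\Psi$ as a function $\Theta(\mathbf c_0,\dots,\mathbf c_K)$. We consider $\Theta$ on the convex set

$$\mathcal C:=\{(\mathbf a_0,\dots,\mathbf a_K):\ \mathbf a_0\in\Omega_{1/2},\ \|\mathbf a_j\|\le(4L)^j\text{ for }j\ge1\}.$$

**Lemma 1.** *(a) For $\mathbf y\in\Omega_{3/4}$ the solution $\mathbf Y$ exists for $|t|<1/(4L)$, and $\|\mathbf c_j(\mathbf y)\|\le\frac14(4L)^j$ for $j\ge1$.*

*(b) On $\mathcal C$ we have $|u|\le2B$, the fraction in (10) lies in $[0,2]$, and*

$$|\Theta(\mathbf a)-\Theta(\mathbf a')|\le L^{4K}(4L)^{-K}\max_j\|\mathbf a_j-\mathbf a'_j\|.$$

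*(c) $\Psi$ is Lipschitz on $\Omega_{1/2}$, with constant $L^{4K}$.*

*Proof.* (a) By (7), $\|\mathbf v\|\le L$ on $S(\mathbf y,\frac14)$. So the solution exists and stays in this ball for $|t|<1/(4L)$. Now apply Cauchy's estimate.

(b) On $\mathcal C$ we have $\rho\ge1/(8L)$ and $|\operatorname{Re}z|\le B$, which gives the first two claims. Differentiating (9), and using $\|\mathbf a_j\|\rho^j\le1$, we get

$$|d\log\rho|\le\frac{\sum_j\rho^{2j}\|\mathbf a_j\|\,\|d\mathbf a_j\|}{\sum_jj\|\mathbf a_j\|^2\rho^{2j}}\le\sum_{j=1}^K\rho^j\|d\mathbf a_j\|.$$

The function $u$ is continuous, and is constant where $\rho\ge L^2$. Hence it is $L^{2K}$-Lipschitz in each $\mathbf a_j$. Also $\ell$ is $L^2$-Lipschitz in $\mathbf a_1$, and the terms in $\mathbf a_0$ are $2$-Lipschitz. The total constant is at most $(K+2)L^{2K}\le L^{4K}(4L)^{-K}$.

(c) By (a) and Cauchy's estimate, $\mathbf c_j$ is $(4L)^j$-Lipschitz on $\Omega_{1/2}$. Combine this with (b). □

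Although $\rho$ is computed from only $K$ coefficients, it gives a disc on which the exact solution exists. Gronwall's inequality is too weak to show this, since $\rho L$ may be exponentially large. We use instead that $\mathbf h$ is constant along solutions.

**Lemma 2.** *Let $\mathbf y\in\Omega_0$ and $\|\mathbf v(\mathbf y)\|\ge1/L$. Then $\mathbf Z(t):=\mathbf Y(\rho(\mathbf y)\,t)$ is holomorphic for $|t|<\frac18$, and there*

$$\|\mathbf Z(t)-\mathbf y\|\le\tfrac15,\qquad\|\mathbf v(\mathbf Z(t))\|\ge\mu/2.$$

*Proof.*

**Part 1.** By (9), $\rho\le1/\|\mathbf v(\mathbf y)\|\le L$. Let $\mathbf q$ be the Taylor polynomial of $\mathbf Z$ of degree $K$. Its nonconstant coefficients have norm at most $1$. So for $|t|\le\frac12$ we have $\|\mathbf q-\mathbf y\|<1$ and $\|\mathbf q'\|\le4$, and in particular $\mathbf q\in\Omega_1$. Put

$$\mathbf w:=\mathbf v(\mathbf q),\qquad\mathbf e:=\mathbf q'-\rho\,\mathbf w.$$

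The functions $\mathbf e$ and $\mathbf h(\mathbf q)-\mathbf h(\mathbf y)$ vanish to order $K$ at $0$, and are bounded by $2L^2$ for $|t|\le\frac12$. By the Schwarz lemma,

$$\|\mathbf e\|,\ \|\mathbf h(\mathbf q)-\mathbf h(\mathbf y)\|\ \le\ \eta:=2L^22^{-K}\ \le\ \mu^8\qquad\text{for }|t|\le\tfrac14. \tag{11}$$

Moreover,

$$\mathbf w'=\rho J_{\mathbf v}(\mathbf q)\,\mathbf w+J_{\mathbf v}(\mathbf q)\,\mathbf e,\qquad\|\mathbf w'\|\le4L. \tag{12}$$

**Part 2.** We show that $\|\mathbf w(t_1)\|\ge\mu$ for $|t_1|\le\frac18$. Let $W$ be the maximum of $\|\mathbf w\|$ on the disc with center $t_1$ and radius $\delta=1/(2L^2)$. By (11) and (12), $W\le\|\mathbf w(t_1)\|+\delta(L^2W+L\eta)$. Hence

$$W\le2\|\mathbf w(t_1)\|+\eta .$$

Apply the three circles theorem with center $t_1$ and radii $\delta,\frac18,\frac38$. The middle disc contains $0$, and $\|\mathbf w\|\le L$ on the outer one. Therefore

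$$L^{-2}\le\frac{\|\mathbf w(0)\|}L\le\Big(\frac WL\Big)^\alpha,\qquad\alpha=\frac{\log3}{\log(3L^2/4)}\ge\frac1{2B}.$$

Thus $W\ge L\cdot L^{-4B}=L\mu$, and the claim follows.

**Part 3.** Put $\mathbf r:=\mathbf Z-\mathbf q$. Let $R\in(0,\frac18]$ be the largest radius such that $\mathbf Z$ is holomorphic and $\|\mathbf r\|\le\sqrt\eta$ for $|t|<R$. On this disc write

$$\mathbf r=\kappa\,\mathbf w+\mathbf r^\perp,\qquad\mathbf w^*\mathbf r^\perp=0 .$$

Then $|\kappa|\le\sqrt\eta/\mu\le1$. Since $\mathbf h(\mathbf Z)=\mathbf h(\mathbf y)$, Taylor's formula and (11) give $\|J_{\mathbf h}(\mathbf q)\mathbf r\|\le\eta+L\eta/2\le L\eta$. The kernel of $J_{\mathbf h}(\mathbf q)$ is spanned by $\mathbf w$. So by (8) and Part 2,

$$\|\mathbf r^\perp\|\le L^2\eta/\mu. \tag{13}$$

Taylor's formula also gives $\mathbf r'=\rho J_{\mathbf v}(\mathbf q)\mathbf r+\mathbf e_1$, with $\|\mathbf e_1\|\le L^2\eta$. Subtracting $\kappa$ times (12), we find

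$$\|\mathbf r'-\kappa\mathbf w'\|=\|\rho J_{\mathbf v}\mathbf r^\perp+\mathbf e_1-\kappa J_{\mathbf v}\mathbf e\|\le3L^4\eta/\mu.$$

Now differentiate $\mathbf w^*(\mathbf r-\kappa\mathbf w)=0$ with respect to arc length along a ray from $0$:

$$\dot\kappa\,\|\mathbf w\|^2=\dot{\mathbf w}^*\mathbf r^\perp+\mathbf w^*(\dot{\mathbf r}-\kappa\dot{\mathbf w}).$$

It follows that $|\dot\kappa|\le4L^3\eta/\mu^3+3L^4\eta/\mu^2\le7L^3\eta/\mu^3$. Since $\kappa(0)=0$ and $R\le\frac18$, this and (13) give

$$\|\mathbf r\|\le L^4\eta/\mu^3\le L^4\mu\sqrt\eta\le\tfrac12\sqrt\eta. \tag{14}$$

In particular $\|\mathbf Z-\mathbf y\|\le\frac17+\sqrt\eta\le\frac15$. By Lemma 1(a), $\mathbf Z$ continues to a larger disc. If $R<\frac18$, then (14) contradicts the choice of $R$. So $R=\frac18$. Finally, $\|\mathbf v(\mathbf Z)\|\ge\mu-L\sqrt\eta\ge\mu/2$. □

The next lemma is the source of progress. On the disc of Lemma 2, either the solution moves a definite distance, or the step radius shrinks somewhere by a definite factor. Each alternative raises the mean of $\Psi$.

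**Lemma 3.** *Under the assumptions of Lemma 2, $\ \langle\Psi(\mathbf Z)\rangle_{1/16}\ge\Psi(\mathbf y)+\gamma$.*

*Proof.*

**Part 1.** We show that $u(\mathbf Z(t))$ is subharmonic. Write $\mathbf a_j(t):=\mathbf c_j(\mathbf Z(t))$ and $\varrho(t):=\rho(\mathbf Z(t))$. The function $\varrho$ is finite and continuous, by Lemma 2. Fix $t_0$ and put $\pi_j:=\|\mathbf a_j(t_0)\|^2\varrho(t_0)^{2j}$, so that $\sum_{j=1}^K\pi_j=1$. Summing over the $j$ with $\pi_j>0$, we get from (9) and the concavity of the logarithm

$$0\ge\sum_j\pi_j\log\frac{\|\mathbf a_j(t)\|^2\varrho(t)^{2j}}{\pi_j},$$

that is,

$$\Big(\sum_jj\pi_j\Big)\log\frac{\varrho(t_0)}{\varrho(t)}\ \ge\ \sum_j\pi_j\log\frac{\|\mathbf a_j(t)\|}{\|\mathbf a_j(t_0)\|}.$$

The right side is subharmonic and vanishes at $t_0$. So $-\log\varrho$ satisfies the mean value inequality at $t_0$, and $u(\mathbf Z)$ is subharmonic.

**Part 2.** The function $\ell(\mathbf Z)+\operatorname{Re}z$ is also subharmonic, and $\|\mathbf x\|^2+2(\operatorname{Re}z)^2=\|\mathbf y\|^2+\operatorname{Re}(z^2)$. Put

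$$E(s):=\langle\|\mathbf Z-\mathbf y\|^2\rangle_s,\qquad U(t):=u(\mathbf Z(t))-u(\mathbf y).$$

Expanding the squares in (10), and using $u(\mathbf y)+2B\ge0$ and $\langle U\rangle_{1/16}\ge0$, we obtain

$$\langle\Psi(\mathbf Z)\rangle_{1/16}-\Psi(\mathbf y)\ge\frac{\langle U^2\rangle_{1/16}+E(\frac1{16})}{16B^2}. \tag{15}$$

Since $E$ is nondecreasing, the lemma follows if $E(\frac1{32})\ge2^{-11}$.

**Part 3.** Suppose that $E(\frac1{32})<2^{-11}$. Let $\rho=\rho(\mathbf y)$ and $\mathbf b_l:=\rho^l\mathbf c_l(\mathbf y)$. The differential equation is autonomous, so

$$\rho^j\mathbf a_j(t)=\frac{\mathbf Z^{(j)}(t)}{j!}=\sum_{l\ge j}\binom lj\mathbf b_l\,t^{l-j}.$$

Parseval's identity and $\binom lj^2\ge\binom lj$ give, for $r>0$ and $0<s<\frac18$,

$$E(s)+\Big\langle\sum_{j=1}^K\|\mathbf a_j\|^2(r\rho)^{2j}\Big\rangle_s\ \ge\ \sum_{l=1}^K\|\mathbf b_l\|^2\sum_{j=0}^l\binom ljr^{2j}s^{2(l-j)}\ =\ \sum_{l=1}^K\|\mathbf b_l\|^2(r^2+s^2)^l.$$

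Take $s=\frac1{32}$ and $r^2=1-2^{-11}$. By (9), the right side is at least $1+2^{-11}$. So the mean on the left exceeds $1$, and $\varrho(t_0)<r\rho$ for some $t_0$ with $|t_0|=\frac1{32}$.

Since $\rho\le L$, we have $u(\mathbf y)=-\log\rho$. Therefore $U(t_0)\ge-\log r\ge2^{-12}$. The function $\max\{U,0\}^2$ is subharmonic, and the Poisson kernel of the circle $|t|=\frac1{16}$ at $t_0$ is at most $3$. Hence $\langle U^2\rangle_{1/16}\ge2^{-24}/3$, and (15) completes the proof. □

Let $\mathbf Z_N$ be the Taylor polynomial of $\mathbf Z$ of degree $N$. For $0\le s\le\frac1{16}$, the *candidates at radius $s$* are points $\mathbf y_\omega$ within $\xi/2$ of $\mathbf Z_N(s\omega)$, one for each $P$-th root of unity $\omega$. By Lemma 2 and Cauchy's estimate,

$$\|\mathbf y_\omega-\mathbf Z(s\omega)\|\le\xi,\qquad\|\mathbf y_\omega-\mathbf y\|<\tfrac14. \tag{16}$$

**Lemma 4.** *Under the assumptions of Lemma 2, some candidate at radius $\frac1{16}$ satisfies $\Psi(\mathbf y_\omega)\ge\Psi(\mathbf y)+\frac34\gamma$.*

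*Proof.* Let $\tilde{\mathbf a}_j$ be the Taylor polynomial of degree $N$ of $\mathbf a_j=\mathbf c_j(\mathbf Z)$. By Lemma 1(a), Lemma 2 and Cauchy's estimate, on the circle $|t|=\frac1{16}$ we have $\tilde{\mathbf a}\in\mathcal C$ and $\|\tilde{\mathbf a}_j-\mathbf a_j\|\le(4L)^K\xi$. So $\tilde\Psi:=\Theta(\tilde{\mathbf a})$ differs there from $\Psi(\mathbf Z)$ by at most $L^{4K}\xi\le L^{-2K}$.

On this circle $\tilde\Psi$ is a sum of three continuous functions: the term $\ell$, the term in $u$, and the terms in $\tilde{\mathbf a}_0$. Their ranges have lengths at most $4B$, $1$ and $2B+1$. For $c>-2B$, the equations $\ell=c$ and $u=c$ read

$$\|\tilde{\mathbf a}_1\|^2=e^{2c},\qquad\sum_{j=1}^K\|\tilde{\mathbf a}_j\|^2e^{-2jc}=1 .$$

These, and the level equations of the third function, are trigonometric polynomial equations of degree at most $2N$. So each of the three functions is constant, or takes almost every value at most $4N$ times.

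The total variation of a continuous function is the integral of the number of its preimages. Thus $\tilde\Psi$ has total variation at most $28NB$. Its average over the $P$ points $\omega/16$ therefore differs from its mean by at most $28NB/P\le\gamma/8$. By Lemma 3, Lemma 1(c) and (16),

$$\max_\omega\Psi(\mathbf y_\omega)\ge\Psi(\mathbf y)+\gamma-\gamma/8-3L^{-2K}\ge\Psi(\mathbf y)+\tfrac34\gamma.\qquad\square$$

**The method.** Start at $\mathbf y=\mathbf 0$, in stage $0$. At the current point $\mathbf y=(\mathbf x,z)$, stop if $\|\mathbf f(\mathbf x)\|\le\epsilon/2$ or $\|\mathbf x\|\ge1$. Otherwise let $\mathbf d_0,\dots,\mathbf d_N$ be the first Taylor coefficients of $\mathbf D(\mathbf Z(t))$, and put

$$M(s):=\frac1{\tau\|\mathbf v(\mathbf y)\|}\sum_{j=0}^N\|\mathbf d_j\|\,s^j .$$

Make one of the following steps, and repeat.

- An *ordinary step* is allowed if $M(\frac1{16})\le1$. Move to a candidate at radius $\frac1{16}$ with $\Psi(\mathbf y_\omega)\ge\Psi(\mathbf y)+\gamma/2$.
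- A *rank step* at radius $s\in[0,\frac1{16}]$ is allowed if $M(s)\ge\frac12$, and either $s=0$ or $M(s)\le1$. Move to a candidate at radius $s$ such that, for some $i$,
$$|D_i(\mathbf y_\omega)|\ge\tau^2\|\mathbf v(\mathbf y)\|. \tag{17}$$
If $k<n-p$, put $i_{k+1}:=i$ and pass to stage $k+1$. If $k=n-p$, stop.

Thus the rank is raised when a neglected equation begins to drift, before it has drifted far.

**Theorem 1.** *Assume (4) and (5). The method is well defined, and stops after at most $2^{34}\beta^9$ steps. Its final $\mathbf x$ is within $\epsilon$ of a point $\hat{\mathbf x}$ that is joined to $\mathbf 0$ by a path in $V\cap S(\mathbf 0,2)$ on which $\|\mathbf f\|\le2\|\mathbf f(\mathbf 0)\|$. If $p=0$ then $\hat{\mathbf x}=\mathbf x$. According to the stopping rule used, one of the following holds:*

*(a) $\|\mathbf f(\hat{\mathbf x})\|\le\epsilon$.*

*(b) $\|\mathbf x\|\ge1$.*

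*(c) Condition (3) holds at $\hat{\mathbf x}$.*

*Proof.* We may assume $\|\mathbf f(\mathbf 0)\|>\epsilon/2$, since otherwise the method stops at once.

**Part 1.** Consider one step from a point $\mathbf y$ satisfying

$$\mathbf y\in\Omega_0,\qquad\|\mathbf v(\mathbf y)\|\ge1/L. \tag{18}$$

Since $M$ is continuous and nondecreasing, at least one kind of step is allowed. An allowed ordinary step can be made, by Lemma 4.

Put $\theta:=\tau\|\mathbf v(\mathbf y)\|\ge L^{-2}$. For $|t|\le\frac1{16}$, the polynomial $\mathbf d(t):=\sum_{j\le N}\mathbf d_jt^j$ is within $L\xi$ of $\mathbf D(\mathbf Z(t))$. Since $N<P$, each $\mathbf d_js^j$ is the average over $\omega$ of $\omega^{-j}\mathbf d(s\omega)$. So if $M(s)\ge\frac12$, some candidate at radius $s$ has

$$\|\mathbf D(\mathbf y_\omega)\|\ge\frac\theta{2N+2}-2L\xi\ge\frac\theta{4N}\ge\sqrt m\,\tau\theta,$$

where the last inequality follows from (5). Hence an allowed rank step can be made. The index $i$ in (17) is new, because $D_i\equiv0$ for the selected indices.

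If a new stage follows, its $\mathbf h$ is obtained by replacing $x_{p+k+1}$ by $F_i$. By (6), component $p+k+1$ of the new field is $-D_i$. Using (16), (17) and Lemma 1(b), the new merit function satisfies

$$\Psi^{\rm new}(\mathbf y_\omega)\ge\log\|\mathbf v(\mathbf y)\|-2\beta+\operatorname{Re}z-\tfrac14\ge\Psi(\mathbf y)-3\beta. \tag{19}$$

For either kind of step, join $\mathbf y$ to $\mathbf y_\omega$ by the arc $\mathbf Z([0,s\omega])$ followed by a segment of length at most $\xi$. This path stays within $\frac14$ of $\mathbf y$. On the arc $\mathbf g$ is constant. If $s>0$ then $M(s)\le1$, so on the arc

$$\Big\|\frac d{dt}\mathbf F(\mathbf Z)\Big\|=\rho\,\|\mathbf D(\mathbf Z)\|\le\rho(\theta+L\xi)\le2\rho\theta\le2\tau.$$

By (7) and Lemma 2, everywhere on the path of this step,

$$\|\mathbf F-\mathbf F(\mathbf y)\|\le\tau,\qquad\|\mathbf g-\mathbf g(\mathbf x)\|\le L\xi,\qquad\|\mathbf v\|\ge\mu/4. \tag{20}$$

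**Part 2.** We prove by induction that (18) holds whenever a step is to be made. It holds initially, since $\|\mathbf v(\mathbf 0)\|\ge\nu$ by (4). This also gives $\Psi(\mathbf 0)\ge-\beta$.

Suppose that (18) held at all earlier steps, that $S$ of them were ordinary, and that none was a final rank step. The current point $\mathbf y$ lies in $\Omega_{1/4}$. By (19), (7) and Lemma 1(b),

$$-\tfrac12\beta^2+\tfrac12S\gamma\ \le\ -\beta-3n\beta+\tfrac12S\gamma\ \le\ \Psi(\mathbf y)\ \le\ 2B. \tag{21}$$

So $S\le6B/\gamma\le2^{33}B^3$. There are at most $n+1$ rank steps. The number of steps, even counting one more, is therefore at most $2^{34}\beta^9$. By (20) and (5), on the whole path traversed,

$$\|\mathbf F-\mathbf f(\mathbf 0)\|\le2^{34}\beta^9e^{-\beta}\le\epsilon/10,\qquad\|\mathbf g\|\le L^2\xi. \tag{22}$$

From (21) and (10) we get $\ell+\operatorname{Re}z\ge-\frac12\beta^2-2$. Since $\ell\le\beta^2/4$ by (7),

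$$\operatorname{Re}z\ge-\beta^2. \tag{23}$$

If the method does not stop at $\mathbf y$, then $\|\mathbf x\|<1$ and $\|\mathbf f(\mathbf x)\|>\epsilon/2$. By (22), $|e^{z/\lambda}|<3/\epsilon$. Hence $\mathbf y\in\Omega_0$, and

$$\ell\ge-\tfrac12\beta^2-2-B/10>-B.$$

This proves (18) and the bound on the number of steps.

**Part 3.** Let $\Gamma$ be the $\mathbf x$-part of the whole path. By (23), $\operatorname{Re}z\ge-\beta^2-\frac14$ along the path, so $|e^{-z/\lambda}|\le1.3$. By (22),

$$\|\mathbf f\|\le1.3\big(\|\mathbf f(\mathbf 0)\|+\epsilon/10\big)\le1.6\,\|\mathbf f(\mathbf 0)\|\qquad\text{on }\Gamma. \tag{24}$$

If $p>0$ we must move $\Gamma$ into $V$. The rows of $(J_{\mathbf g}\ \ \mathbf 0)$ are among those of $J_{\mathbf h}$. So by (8) and (20), $\sigma_p(J_{\mathbf g})\ge2\sigma$ on $\Gamma$, where $\sigma:=\mu/(8L)$. Consequently $\sigma_p(J_{\mathbf g})\ge\sigma$ within distance $\sigma/L$ of $\Gamma$. In this neighborhood, the Newton step $\mathbf x^+:=\mathbf x-J_{\mathbf g}^\dagger\mathbf g$ has length at most $\|\mathbf g\|/\sigma$. If $\|\mathbf g(\mathbf x)\|\le L^2\xi$, then

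$$\|\mathbf g(\mathbf x^+)\|\le\frac L{2\sigma^2}\|\mathbf g(\mathbf x)\|^2\le\tfrac12\|\mathbf g(\mathbf x)\|.$$

By (22), the iterates from any point of $\Gamma$ travel a total distance of at most $2L^2\xi/\sigma\le\sqrt\xi<\sigma/L$. They converge, uniformly on $\Gamma$, to a zero of $\mathbf g$ at which $J_{\mathbf g}$ has rank $p$. The limit is a continuous function of the starting point, and it fixes $\mathbf 0$. It therefore maps $\Gamma$ to a path in $V\cap S(\mathbf 0,2)$. If $p=0$ we keep $\Gamma$ itself.

Let $\hat{\mathbf x}$ be the endpoint of the resulting path. By Cauchy's estimate $\mathbf f$ is $1$-Lipschitz on $S(\mathbf 0,2)$, and $\sqrt\xi\le\epsilon/10$. So (24) gives $\|\mathbf f\|\le2\|\mathbf f(\mathbf 0)\|$ on this path.

**Part 4.** The first two stopping rules give (a) and (b). If the method stops after a rank step, then by (17), (18) and (7),

$$|D_i(\hat{\mathbf x},z)|\ge\tau^2/L-L\sqrt\xi>0 .$$

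In the last stage, $D_i$ is, up to sign, a minor of order $n+1$ of the Jacobian of $(\mathbf g,\mathbf F)$. Since $J_{\mathbf F}=e^{z/\lambda}(J_{\mathbf f}\ \ \mathbf f/\lambda)$, this gives (c). □

In particular, suppose that (3) fails throughout $V$, and that the path component of $\mathbf 0$ in $\{\mathbf x\in V:\|\mathbf f(\mathbf x)\|\le2\|\mathbf f(\mathbf 0)\|\}$ lies in $S(\mathbf 0,\frac12)$. Then (a) holds: all the equations (1), selected or not, are solved to accuracy $\epsilon$.

## 3. Implementation

The method uses the equations only through the values of $\mathbf f$, $J_{\mathbf f}$ and $J_{\mathbf g}$ on truncated power series. Indeed,

$$(j+1)\,\mathbf c_{j+1}=\text{the coefficient of }t^j\text{ in }\mathbf v(\mathbf c_0+\mathbf c_1t+\cdots+\mathbf c_jt^j), \tag{25}$$

and the determinants in (6) can be evaluated without division by Berkowitz's algorithm [4].

To count bit operations, let polynomials be given by division-free straight-line programs with constants in $\mathbb Q(i)$. The *formal degree* is $1$ for variables and constants. It is the larger of the two formal degrees for a sum, and their sum for a product. The *size* of a program is its bit length plus its largest formal degree. Lists of monomials with exponents written in unary, and determinants of such polynomials, have programs of polynomial size.

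**Theorem 2.** *If $\mathbf f$ and $\mathbf g$ in Theorem 1 are polynomials given in this way, and $\epsilon$ is rational, then the method can be carried out deterministically in a number of bit operations polynomial in the input size and $\beta$.*

*Proof.* Measure a polynomial or a truncated series by the sum of the moduli of its coefficients. Consider a program with $s$ instructions and formal degree $d$. Suppose its inputs and constants have measure at most $H\ge1$, and a common denominator $Q$. By induction on the instructions, every intermediate result has measure at most $(2^sH)^d$ and a denominator dividing $Q^d$. So programs can be evaluated exactly, in polynomial time, on truncated series over $\mathbb Q(i)$.

Put $\zeta=e^{z/\lambda}$. The fields $\mathbf v$ and $\mathbf D$ are polynomials in $(\mathbf x,\zeta)$, with programs of polynomial size. We have $j!\,\mathbf c_j=(\mathbf v\cdot\nabla)^j\mathbf y$ and $\partial\zeta/\partial z=\zeta/\lambda$. Hence for $1\le j\le N$ the $\mathbf c_j$ are polynomials in $(\mathbf x,\zeta)$. Their degrees, the logarithms of their measures, and the lengths of their common denominators are polynomially bounded. The same holds for the first $N+1$ Taylor coefficients of $\mathbf D(\mathbf Y)$.

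At Gaussian rational $(\mathbf x,\zeta)$, these coefficients therefore have polynomial length, and (25) computes them exactly in polynomial time. Approximating $\zeta$ with polynomially many bits gives their true values to any prescribed polynomial number of bits.

The quantities $u$ and, at the iterates, $\rho\in[1/(8L),L]$ are found from (9) by bisection. Their sensitivity to the coefficients was bounded in the proof of Lemma 1. Candidates are needed only to within $\xi/2$. We round them to $O(N)$ bits, so that lengths do not grow from step to step.

The conditions on $M$ overlap by a fixed margin. By Cauchy's estimate, $M$ is $32L^3$-Lipschitz on $[0,\frac1{16}]$. So an allowed step is found by $O(B)$ bisections with approximate values of $M$. In an ordinary step we evaluate $\Psi$ at the candidates to within $\gamma/8$ and take the largest value, which suffices by Lemma 4. In a rank step we take the largest of the approximate values of $|D_i(\mathbf y_\omega)|$. This suffices because $8N\sqrt m\,\tau\le1$ by (5), so that (17) can be met with a factor $2$ to spare. The first two stopping tests are comparisons of rational numbers.

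Finally, $N$, $P$ and the number of steps are polynomial in $\beta$. □

The first paragraph of this proof also gives computable bounds, of polynomial bit length, for a polynomial and its derivatives on any ball whose radius has polynomial bit length.

## 4. Applications

An irreducible projective variety corresponds to an irreducible cone $X\subset\mathbb C^n$. A *presentation* of $X$ consists of $p$ forms $\mathbf g$ and a point $\mathbf a\in\mathbb Q(i)^n$ with

$$\mathbf g(\mathbf a)=\mathbf 0,\qquad\operatorname{rank}J_{\mathbf g}(\mathbf a)=p,$$

such that $X$ is the irreducible component of $\{\mathbf g=\mathbf 0\}$ through $\mathbf a$. Then $X$ has codimension $p$. The set $\{\mathbf g=\mathbf 0\}$ may have other components, of any dimension, and $X$ may be singular. For $X=\mathbb C^n$ we take $p=0$.

A Gaussian rational semiregular zero of any system of forms gives a presentation of the component through it: keep a maximal set of equations whose gradients are independent there.

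Below, *polynomial time* means deterministic time polynomial in the size of the input, measured as in Section 3, and in $\log(1/\epsilon)$. We take $\epsilon\le\frac12$ to be a power of $2$.

**Theorem 3.** *Let $X\subset\mathbb C^n$ be presented by $(\mathbf g,\mathbf a)$. Let $\mathbf f:\mathbb C^n\to\mathbb C^m$ be a polynomial map with $\mathbf f(\mathbf 0)=\mathbf 0$ and*

$$\operatorname{rank}\begin{pmatrix}J_{\mathbf g}\\ J_{\mathbf f}\end{pmatrix}<n\quad\text{everywhere on }X. \tag{26}$$

*Given $\epsilon$ and an integer $R\ge1$, one can compute in polynomial time a point $\mathbf x$ within $\epsilon$ of some $\hat{\mathbf x}\in X$ with*

$$R\le\|\hat{\mathbf x}\|\le9R,\qquad\|\mathbf f(\hat{\mathbf x})\|\le\epsilon .$$

*If $X=\mathbb C^n$ then $\hat{\mathbf x}=\mathbf x$. Condition (26) holds, in particular, if $m<\dim X$.*

*Proof.* Choose $\mathbf x^0=2^{-j}\mathbf a$, with $j$ polynomially bounded, so that $\|\mathbf x^0\|\le1$ and $\|\mathbf f(\mathbf x^0)\|\le\epsilon/4$. By homogeneity, $\mathbf x^0\in X$ and $J_{\mathbf g}(\mathbf x^0)$ has rank $p$. Order the variables so that its leading minor of order $p$ is nonzero. Put

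$$\tilde{\mathbf f}(\mathbf w):=\frac1C\big(\mathbf f(\mathbf x^0+4R\mathbf w),\ \epsilon/4\big),\qquad\tilde{\mathbf g}(\mathbf w):=\frac1C\,\mathbf g(\mathbf x^0+4R\mathbf w).$$

Here $C\ge1$ is an integer of polynomial length that makes both maps bounded by $1$ on $S(\mathbf 0,3)$. The minor in (4) is a nonzero Gaussian rational of polynomial length, so $\log(1/\nu)$ is polynomially bounded.

Apply Theorems 1 and 2 to $\tilde{\mathbf f}$ and $\tilde{\mathbf g}$, with accuracy $\epsilon/(8CR)$. We obtain points $\mathbf w$ and $\hat{\mathbf w}$, and put $\mathbf x=\mathbf x^0+4R\mathbf w$ and $\hat{\mathbf x}=\mathbf x^0+4R\hat{\mathbf w}$. Then $\|\mathbf x-\hat{\mathbf x}\|\le\epsilon$.

Distinct irreducible components of $\{\mathbf g=\mathbf 0\}$ do not meet where $J_{\mathbf g}$ has rank $p$. So the path of Theorem 1 stays in $X$, and $\hat{\mathbf x}\in X$.

Alternative (a) is impossible, because of the constant last component of $\tilde{\mathbf f}$. Alternative (c) is impossible, because by (26) the first $n$ columns of the matrix in (3) are dependent. So (b) holds, and $\frac12\le\|\hat{\mathbf w}\|<2$. This gives the bounds on $\|\hat{\mathbf x}\|$. Finally,

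$$\|\mathbf f(\hat{\mathbf x})\|\le C\|\tilde{\mathbf f}(\hat{\mathbf w})\|\le2C\|\tilde{\mathbf f}(\mathbf 0)\|\le\epsilon.\qquad\square$$

**Corollary 1.** *Let $f_1,\dots,f_m$ be forms in $n$ variables, with $m$ arbitrary and $\operatorname{rank}J_{\mathbf f}<n$ everywhere. One can compute in polynomial time an $\mathbf x\ne\mathbf 0$ with $\|\mathbf f(\mathbf x/\|\mathbf x\|)\|\le\epsilon$.*

*Proof.* Apply Theorem 3 with $X=\mathbb C^n$ and $R=1$. Dividing $\mathbf x$ by $\|\mathbf x\|\ge1$ does not increase any $|f_i|$. □

The method needs neither the generic rank of $J_{\mathbf f}$ nor a point where it is attained. It raises the rank only as far as the drift requires.

**Corollary 2.** *Let $X_1,\dots,X_s\subset\mathbb C^n$, $s\ge2$, be irreducible cones given by presentations, with $\sum_j\operatorname{codim}X_j<n$. One can compute in polynomial time an $\mathbf x\ne\mathbf 0$ such that $\mathbf x/\|\mathbf x\|$ is within $\epsilon$ of every $X_j$.*

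*Proof.* The presentations together form a presentation of $X=X_1\times\cdots\times X_s$. The map

$$\mathbf f(\mathbf x_1,\dots,\mathbf x_s):=(\mathbf x_2-\mathbf x_1,\dots,\mathbf x_s-\mathbf x_1)$$

has $(s-1)n<\dim X$ components. Apply Theorem 3 with $R=2s$ and accuracy $\epsilon/2$. The computed block $\mathbf x_1$ is within $\epsilon$ of each $\hat{\mathbf x}_j\in X_j$. Some $\hat{\mathbf x}_j$ has norm at least $2$, so $\|\mathbf x_1\|\ge1$. Since the $X_j$ are cones, $\mathbf x=\mathbf x_1$ has the required property. □

The distances in Corollary 2 are to the varieties themselves. This is stronger than a small residual in their equations.

A matrix of forms is *graded* if there are integers $a_i$ and $b_j$ such that, for all $i$ and $j$, $a_i+b_j\ge1$ and the entry $(i,j)$ is zero or has degree $a_i+b_j$.

**Corollary 3.** *Let $A(\mathbf x)$ be a graded $k\times l$ matrix of forms in $n$ variables. Let $0\le r<\min\{k,l\}$ and $(k-r)(l-r)<n$. One can compute in polynomial time an $\mathbf x\ne\mathbf 0$ with $\sigma_{r+1}(A(\mathbf x/\|\mathbf x\|))\le\epsilon$.*

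*Proof.* The matrices of rank at most $r$ form an irreducible cone $\mathcal M_r$ of codimension $(k-r)(l-r)$. There are exactly this many minors of order $r+1$ containing the leading $r\times r$ block. They vanish on $\mathcal M_r$, and at $\operatorname{diag}(I_r,0)$ their gradients are distinct unit coordinate vectors. So they give a presentation of $X=\mathbb C^n\times\mathcal M_r$.

The map $\mathbf f(\mathbf x,Y):=A(\mathbf x)-Y$ has $kl<\dim X$ components. Let the integer $C$ bound $\|A(\mathbf x)\|_F$ for $\|\mathbf x\|\le2$, and put $R=C+4$. Let $C'$ be a Lipschitz constant of $A$, in the Frobenius norm, on $S(\mathbf 0,9R+1)$. Apply Theorem 3 with accuracy at most $\epsilon/(1+C')$.

If $\|\hat{\mathbf x}\|\le2$, then $\|\hat Y\|_F\le C+1$, contradicting $\|(\hat{\mathbf x},\hat Y)\|\ge R$. So $t:=\|\mathbf x\|\ge1$. Also $\|A(\mathbf x)-\hat Y\|_F\le\epsilon$. Multiply entry $(i,j)$ of both matrices by $t^{-a_i-b_j}\le1$. This turns $A(\mathbf x)$ into $A(\mathbf x/t)$, preserves the rank of $\hat Y$, and does not increase the Frobenius distance. □

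**Example 1.** The three forms

$$\mathbf f(x_1,x_2,x_3)=\big(x_1x_2,\ \ x_1(x_1+x_2),\ \ x_2(x_1+x_2)\big)$$

have a Jacobian of rank at most $2$, and vanish only on the $x_3$-axis. Any two of them vanish on a whole plane. So no subsystem of two equations can replace (1).

Similarly, for $r\ge2$ the minors used in Corollary 3 vanish on every matrix whose leading $r\times r$ block has rank at most $r-2$, whatever the rank of the matrix. These false solutions are excluded by the confinement to one component in Theorem 1.

**Example 2.** Take $A(\mathbf x)=\sum_jx_jA_j$ with linearly independent $A_j$. Corollary 3 then finds a nonzero matrix within relative distance $\epsilon$ of rank at most $r$ in any space of $k\times l$ matrices, defined over $\mathbb Q(i)$, of dimension greater than $(k-r)(l-r)$. Here the accuracy is adjusted by the least singular value of $\mathbf x\mapsto A(\mathbf x)$, whose logarithm is polynomially bounded.

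**Example 3.** Let $\mathbf G:\mathbb C^n\to\mathbb C^n$, $n\ge2$, consist of forms of one degree. Take $A(\mathbf x)=(\mathbf x\ \ \mathbf G(\mathbf x))$ and $r=1$, so that $(k-r)(l-r)=n-1$. Corollary 3 gives a unit vector $\mathbf x$ with

$$\|\mathbf G(\mathbf x)-(\mathbf x^*\mathbf G(\mathbf x))\,\mathbf x\|=\sigma_1\sigma_2\le\epsilon\sqrt{1+\|\mathbf G(\mathbf x)\|^2}.$$

Thus a complex eigenvector of the tensor $\mathbf G$ can be found, up to a small residual, in polynomial time.

**Example 4.** The rank bound of Corollary 1 is sharp. Given integers $a_1,\dots,a_{n-1}$, let $\mathbf f$ consist of the $n$ forms

$$x_j^2-x_n^2\quad(j<n),\qquad\sum_{j<n}a_jx_j .$$

Every choice of signs with $\sum\pm a_j=0$ gives a nontrivial zero.

Conversely, let $\|\mathbf x\|=1$ and $\|\mathbf f(\mathbf x)\|\le\epsilon<1/\big(2n(1+\sum|a_j|)^2\big)$. Then $|x_n|^2\ge1/(2n)$, and there are signs $s_j$ with $|x_j-s_jx_n|\le\sqrt\epsilon$. Hence

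$$\Big|\sum s_ja_j\Big|\le\sqrt{2n\epsilon}\,\Big(1+\sum|a_j|\Big)<1,$$

so $\sum s_ja_j=0$. If the Jacobian is allowed rank $n$, finding a unit vector of residual at most $\epsilon$ is therefore as hard as the NP-complete partition problem, even when an exact zero is known to exist.
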